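# Sparse Recovery via the Weighted $L_{p-q}$ Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact and stable recovery theorems of Nigam and Yadav for the penalty $\|y\|_p-\alpha\|y\|_q$, where $0<p\le 1<q\le 2$ and $0\le\alpha\le1$. One chain of four inequalities replaces both the cone inequality and the blockwise estimates of the penalty. Since $\alpha$ and $q$ drop out of this chain, the proof also works under a weaker restricted isometry property (RIP) condition, namely the classical one for $L_p$ minimization.

2020 *Mathematics Subject Classification.* 90C26, 94A12

*Keywords.* Compressed sensing, restricted isometry property, difference of norms, sparse signal

## 1. Introduction

Compressed sensing, which goes back to Donoho [4] and Candès, Romberg and Tao [1], seeks an $s$-sparse signal $\hat y\in\mathbb R^M$ from the data

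$$z=\mathbf A\hat y+\xi, \tag{1}$$

where $\mathbf A\in\mathbb R^{N\times M}$ is known and $\xi$ is noise. One minimizes a penalty over the vectors that fit the data. Several recovery guarantees share the RIP condition

$$\delta_{3s}+a\,\delta_{4s}<a-1, \tag{2}$$

which becomes weaker as $a$ grows. For the $L_1$ penalty one may take $a=3$ [1]. For the $L_p$ penalty one may take $a=3^{2/p-1}$, by Chartrand [3] and Saab, Chartrand and Yılmaz [9].

Yin et al. [11] proved a guarantee of this form for the penalty $\|y\|_1-\|y\|_2$, and Ge, Chen and Ng [5] sharpened the RIP analysis of that model using a sparse representation lemma. Zhao et al. [12] studied $\|y\|_p-\|y\|_q$. For the weighted penalty $\|y\|_p-\alpha\|y\|_q$, Nigam and Yadav [8, Theorems 4.1 and 4.2] give exact and stable recovery under (2), with $a$ equal to

$$a(s)=\left(\frac{(3s)^{\frac1p-\frac12}-\alpha(3s)^{\frac1q-\frac12}}{s^{\frac1p-\frac12}+\alpha s^{\frac1q-\frac12}}\right)^2, \tag{3}$$

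provided that $a(s)>1$.

Their proof follows the scheme of [11], which is also used in [7]. It first bounds the penalty of a vector from below in terms of its smallest entry, by differentiation. It then derives a cone inequality for the error, applies the lower bound to each block of the error, and reassembles the penalties of the blocks so that the cone inequality can be inserted. For $p<1$ the derivation of the cone inequality also has a gap (Remark 4.3).

We replace all of these steps by the single chain (11). It rests on the fact that shrinking an entry, or merging two entries into their sum, cannot increase the penalty.

Two ingredients are borrowed. The sorted blocks and the closing RIP estimate are due to [1]. The idea of splitting the signal into two parts and flattening one of them appears in the majorization argument of Tran and Webster [10, Section 3.1], which is the closest earlier work in method. They show that the $L_1$ null space property suffices for exact recovery with a large class of symmetric concave penalties. Together with [1], this gives the noiseless result for $a\le3$, but neither the noise bound nor the range $a>3$ needed when $p<1$. What we add is to flatten at fixed $L_p$ quasi-norm and to merge all the blocks into one flat vector, so that the two ends of the chain differ in a single scalar.

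Section 2 fixes notation. Section 3 states the model and the shrinking and merging rules. Section 4 proves exact and stable recovery, and Section 5 records consequences for $\alpha=1$.

## 2. Notations and Preliminaries

Throughout, $0<p\le1<q\le2$, $0\le\alpha\le1$, and $s$ is a positive integer with $4s\le M$. A vector is $n$-sparse if it has at most $n$ nonzero entries. We write $\|u\|_c=(\sum_i|u_i|^c)^{1/c}$ and $\|u\|_\infty=\max_i|u_i|$. The vector $u_{\mathcal K}$ equals $u$ on the index set $\mathcal K$ and vanishes elsewhere, and $(u,w)$ is the concatenation of $u$ and $w$. Moduli and inequalities of vectors are taken entrywise.

We use two textbook facts [6, Chapter II]. First, if $u$ is $n$-sparse and $c>p$, then

$$\|u\|_c\le\|u\|_p\le n^{\frac1p-\frac1c}\|u\|_c, \tag{4}$$

and the first inequality is strict if $u$ has at least two nonzero entries. Second, for $u,w\ge0$, Minkowski's inequalities read

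$$\|u+w\|_p\ge\|u\|_p+\|w\|_p,\qquad \|u+w\|_q\le\|u\|_q+\|w\|_q. \tag{5}$$

**Definition 2.1 ([2]).** The matrix $\mathbf A$ has the RIP of order $n$ with constant $\delta_n\in[0,1)$ if every $n$-sparse $u\in\mathbb R^M$ satisfies

$$(1-\delta_n)\|u\|_2^2\le\|\mathbf Au\|_2^2\le(1+\delta_n)\|u\|_2^2. \tag{6}$$

## 3. Formulation of Minimization Model

For a real vector $u$ of any finite length, put

$$g(u)=\|u\|_p-\alpha\|u\|_q .$$

This value is unchanged by permuting entries, changing signs or inserting zeros. The noiseless and noisy models are

$$\min_{y\in\mathbb R^M} g(y)\quad\text{s.t.}\quad \mathbf Ay=z, \tag{7}$$

$$\min_{y\in\mathbb R^M} g(y)\quad\text{s.t.}\quad \|\mathbf Ay-z\|_2\le\eta. \tag{8}$$

**Lemma 3.1.** (i) (Shrinking) *If $|u|\le|w|$, then $g(u)\le g(w)$. The inequality is strict if $|u|$ and $|w|$ differ in at least two entries.*

(ii) (Merging) *Replacing two entries of a vector by their sum does not increase $g$.*

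*Proof.* (i) Put $d=|w|-|u|$. By (5), $g(w)-g(u)\ge g(d)\ge\|d\|_p-\|d\|_q$. Now apply (4).

(ii) Call the entries $b$ and $c$. Since $|b+c|\le|b|+|c|$, part (i) lets us assume $b,c\ge0$. Then $(b+c)^p\le b^p+c^p$ and $(b+c)^q\ge b^q+c^q$. □

## 4. Recovery Results

We allow any $a$ with $1<a\le3^{2/p-1}$. This includes the value $a=a(s)$ of [8], because the numerator in (3) lies between $0$ and $(3s)^{1/p-1/2}$, while the denominator is at least $s^{1/p-1/2}$. Condition (2) says that $1+\delta_{3s}<a(1-\delta_{4s})$, so under it the constant

$$C=\frac{\sqrt{1+a}}{\sqrt{a(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}} \tag{9}$$

is finite and positive.

**Theorem 4.1.** *Let $\mathbf A$ satisfy (2) with $a=a(s)>1$, or more generally with any $a\in(1,3^{2/p-1}]$. If $\hat y$ is $s$-sparse and $z=\mathbf A\hat y$, then $\hat y$ is the unique solution of (7).*

*Proof.* Let $y\in\mathbb R^M$ be any vector with $g(y)\le g(\hat y)$, and put $v=y-\hat y$. We show that

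$$\|v\|_2\le C\,\|\mathbf Av\|_2. \tag{10}$$

This proves the theorem, since $\mathbf Ay=z$ then forces $y=\hat y$.

Let $\mathcal K$ be a set of $s$ indices containing the support of $\hat y$. List the other indices in order of decreasing $|v_i|$, and cut the list into blocks $\mathcal K_1,\dots,\mathcal K_l$ of size $3s$, the last possibly shorter. Put $\mathcal K_0=\mathcal K\cup\mathcal K_1$ and

$$t=\sum_{j=2}^l\|v_{\mathcal K_j}\|_\infty,\qquad r=(3s)^{-1/p}\|v_{\mathcal K}\|_p,\qquad \mathbf 1=(1,\dots,1)\in\mathbb R^{3s}.$$

Then

$$g(y_{\mathcal K},t\mathbf 1)\le g(y)\le g(\hat y)\le g(y_{\mathcal K},v_{\mathcal K})\le g(y_{\mathcal K},r\mathbf 1). \tag{11}$$

The second inequality is our assumption. The others hold for the following reasons.

- *First.* Outside $\mathcal K$ we have $y=v$. For each $j<l$, shrink the $3s$ entries of $y$ in $\mathcal K_j$ to $\|v_{\mathcal K_{j+1}}\|_\infty$, and shrink the last block to zero. Merging these constant blocks entry by entry gives $t\mathbf 1$.
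- *Third.* The vector $\hat y=y_{\mathcal K}-v_{\mathcal K}$ arises from $(y_{\mathcal K},-v_{\mathcal K})$ by merging.
- *Fourth.* We have $\|r\mathbf 1\|_p=\|v_{\mathcal K}\|_p$, and $\|r\mathbf 1\|_q=(3s)^{1/q-1/p}\|v_{\mathcal K}\|_p\le\|v_{\mathcal K}\|_q$ by (4). Concatenation with $y_{\mathcal K}$ preserves both relations.

By the strict form of Lemma 3.1(i), the two ends of (11) give $t\le r$. Hence, using (4),

$$\sum_{j=2}^l\|v_{\mathcal K_j}\|_2\le\sqrt{3s}\;t\le(3s)^{\frac12-\frac1p}\|v_{\mathcal K}\|_p\le3^{\frac12-\frac1p}\|v_{\mathcal K}\|_2\le\frac{\|v_{\mathcal K_0}\|_2}{\sqrt a}. \tag{12}$$

The sum $v=v_{\mathcal K_0}+\sum_{j\ge2}v_{\mathcal K_j}$ is orthogonal, so (12) yields $\|v\|_2\le\sqrt{1+1/a}\,\|v_{\mathcal K_0}\|_2$. Also, by (6) and (12),

$$\|\mathbf Av\|_2\ge\|\mathbf Av_{\mathcal K_0}\|_2-\sum_{j=2}^l\|\mathbf Av_{\mathcal K_j}\|_2\ge\left(\sqrt{1-\delta_{4s}}-\sqrt{\frac{1+\delta_{3s}}{a}}\right)\|v_{\mathcal K_0}\|_2 .$$

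These two bounds give (10). □

The same estimate handles noisy measurements.

**Theorem 4.2.** *Let $\mathbf A$, $a$ and $\hat y$ be as in Theorem 4.1, and let $z=\mathbf A\hat y+\xi$ with $\|\xi\|_2\le\eta$. Then (8) has a solution, and every solution $y^{opt}$ satisfies*

$$\|y^{opt}-\hat y\|_2\le2C\eta .$$

*For $a=a(s)$, the constant $2C$ is exactly the constant $C_s$ of [8, Theorem 4.2].*

*Proof.* The vector $\hat y$ is feasible. Any feasible $y$ has $\|\mathbf A(y-\hat y)\|_2\le2\eta$. If also $g(y)\le g(\hat y)$, then (10) gives $\|y-\hat y\|_2\le2C\eta$. Such vectors $y$ therefore form a nonempty compact set, on which the continuous function $g$ attains its minimum. □

**Remark 4.3.** The cone inequality of [8] is derived, in (14) of that paper, from $\|\hat y+v_{\mathcal K}\|_p\ge\|\hat y\|_p-\|v_{\mathcal K}\|_p$. This step can fail when $p<1$: for $p=\frac12$, $\hat y=(1,1)$ and $v_{\mathcal K}=(0,-1)$, it reads $1\ge3$. The proof above uses no triangle inequality for $\|\cdot\|_p$, so it establishes both theorems of [8] on the whole range $0<p\le1$.

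## 5. Remark

Taking $\alpha=1$ and $a=a(s)$ gives Corollaries 5.1 and 5.2 of [8]. The choice $a=3^{2/p-1}$ improves both, since (2) weakens and $C$ decreases as $a$ grows.

**Corollary 5.1.** *Let $\alpha=1$ and suppose that*

$$\delta_{3s}+3^{\frac2p-1}\delta_{4s}<3^{\frac2p-1}-1 .$$

*Then, for every $q\in(1,2]$, each $s$-sparse $\hat y$ is the unique solution of (7) with $z=\mathbf A\hat y$.*

**Corollary 5.2.** *Let $p=\alpha=1$ and $q=2$, and suppose that $\delta_{3s}+3\delta_{4s}<2$. If $\hat y$ is $s$-sparse and $\|\mathbf A\hat y-z\|_2\le\eta$, then every solution of (8) satisfies*

$$\|y^{opt}-\hat y\|_2\le\frac{4\eta}{\sqrt{3(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}}.$$

For the parameters of Corollary 5.2, the hypothesis $a(s)>1$ of [8] requires $s\ge8$. No such restriction is needed here.

## 6. Conclusions

Exact and stable recovery for the weighted $L_{p-q}$ model follow from the chain (11) and the standard RIP estimate. The proof needs no cone inequality, no differentiation and no explicit bound on the penalty of a block. It contains the theorems of [8] with their constants, and it shows that subtracting $\alpha\|y\|_q$ requires no strengthening of the classical $L_p$ condition (2).

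## References

[1] E. J. Candès, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math., 59, 2006, 1207–1223.

[2] E. J. Candès and T. Tao, Decoding by linear programming, IEEE Trans. Inf. Theory, 51, 2005, 4203–4215.

[3] R. Chartrand, Exact reconstruction of sparse signals via nonconvex minimization, IEEE Signal Process. Lett., 14, 2007, 707–710.

[4] D. L. Donoho, Compressed sensing, IEEE Trans. Inf. Theory, 52, 2006, 1289–1306.

[5] H. Ge, W. Chen and M. K. Ng, New restricted isometry property analysis for $\ell_1-\ell_2$ minimization methods, SIAM J. Imaging Sci., 14, 2021, 530–557.

[6] G. H. Hardy, J. E. Littlewood and G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.

[7] J. Li, C. Deng and B. Li, The Dantzig selector: sparse signals recovery via $l_{p-q}$ minimization, arXiv:2309.00895, 2023.

[8] H. K. Nigam and S. Yadav, Sparse recovery for compressive sensing via weighted $L_{p-q}$ model, Filomat, 36:14, 2022, 4709–4716.

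[9] R. Saab, R. Chartrand and Ö. Yılmaz, Stable sparse approximations via nonconvex optimization, Proc. IEEE ICASSP, 2008, 3885–3888.

[10] H. Tran and C. Webster, A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations, arXiv:1710.07348, 2017.

[11] P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing, SIAM J. Sci. Comput., 37, 2015, A536–A563.

[12] Y. Zhao, X. He, T. Huang and J. Huang, Smoothing inertial projection neural network for minimization $L_{p-q}$ in sparse signal reconstruction, Neural Networks, 99, 2018.
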